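\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\real}{\mathbb R}
\newcommand{\nat}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\fad}{f^\delta_\alpha}
\newcommand{\Pa}{\Phi_\alpha}
\newcommand{\Ra}{R_\alpha}
\newcommand{\bast}{b_{\ast}}
\newcommand{\aast}{\alpha_{\ast}}

\newtheorem*{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{de}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{xmpl}{Example}

\title[Pointwise error analysis for multiplication operators]{A pointwise
proof of the error bounds for regularized equations with multiplication
operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

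\begin{abstract}
We consider ill-posed equations in which the operator multiplies by a
bounded positive function. Math\'e, Nair and Hofmann bounded the error of
general regularization schemes for such equations, under bounded noise and
under white noise. We give a self-contained proof of their bounds, with the
same constants. The white noise bound is obtained by integrating one scalar
inequality. The Hilbert space bias--variance decomposition and the theory of
equimeasurable rearrangements are not needed, and integrals are exchanged
only by Tonelli's theorem. We also give a parameter choice which exists at
every noise level, and we close with examples, one of which attains the
white noise bound.
\end{abstract}
\maketitle

\section{Introduction, background}
\label{sec:intro}

Our subject is the stable solution of a linear equation
\begin{equation}\label{eq:op}
  Ax=y
\end{equation}
in a separable Hilbert space $H$, where $A$ is bounded, self-adjoint,
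positive and injective, and has non-closed range. The Spectral Theorem turns
\eqref{eq:op} into a family of scalar equations.

\begin{fact}[see \cite{Halmos}]
Each bounded self-adjoint operator on $H$ is unitarily equivalent to
multiplication by a bounded real measurable function $b$ on
$L^2(S,\Sigma,\mu)$, for a suitable $\sigma$-finite measure space
$(S,\Sigma,\mu)$.
\end{fact}

This serves as motivation only. From now on we are given a $\sigma$-finite
measure space with $\mu(S)>0$ and a measurable function $b$ with
$0<b\le\overline b<\infty$ almost everywhere. After a change on a null set
these inequalities hold everywhere. The task is to recover
$f\in L^2(S,\Sigma,\mu)$ from
\begin{equation}\label{eq:data}
  g^\delta(s)=b(s)f(s)+\delta\xi_s,\qquad s\in S,
\end{equation}
with noise $\xi$ and noise level $\delta>0$.

Statistical inverse problems were treated through this form of the Spectral
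Theorem in \cite{MR,Cavalier,BHMR}, and deterministic multiplication
equations were studied in \cite{HF}. The results to be proved here are due
to Math\'e, Nair and Hofmann \cite[Propositions~3 and~4]{MNH}. The principal
one bounds the mean squared error under white noise in terms of a function
$D(\alpha)$, which is built from the decreasing rearrangement of $b$.

The proof in \cite{MNH}, the only one known to us, starts from the
bias--variance decomposition in Hilbert space, as is customary in this area;
see also \cite{BHMR} and \cite[\S\,5]{HW}. The squared norm of the error is
expanded for each realization of the noise. To remove the mixed term one has
to know that the propagated noise is square integrable and to exchange the
expectation with a signed integral. The variance is then discussed for
finite and for infinite measures, and it is brought to the form $D^2(\alpha)$
by a quoted equimeasurability theorem and the transformation formula for
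measures.

We take the expectation first, at a fixed point $s$. The mixed term is then
a number times $\E\xi_s=0$. Only non-negative functions are integrated over
$S$, so no integrability has to be established beforehand, and the size of
$\mu(S)$ plays no role. The passage to $D(\alpha)$ reduces to computing the
length of an interval. The whole proof consists of Lemma~\ref{lem:D}, the
formulas \eqref{eq:error} and \eqref{eq:two}, and the few lines following
Proposition~\ref{prop:white}.

The original argument is not long, and the gain lies in the steps and quoted
results which are no longer needed. Our ingredients are classical. The
pointwise risk formula underlies the Wiener filter \cite{Wiener}. It appears
in that role in \cite[\S\,4.1.2]{MNH}, but is not used there for the error
analysis. Lemma~\ref{lem:D} is identity~(23) of \cite{MNH}. We prove it from
the definitions, by the layer cake argument \cite[Theorem~1.13]{LL} and the
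usual description of the level sets of a rearrangement \cite[Chapter~2]{BS}.
The deterministic bound is included for completeness, and there we claim no
simplification.

Section~\ref{sec:notation} collects the definitions and the one auxiliary
result. Both error bounds are proved in Section~\ref{sec:error}, as
Propositions~\ref{prop:det} and~\ref{prop:white}. In
Section~\ref{sec:examples} we apply the white noise bound to compact and
non-compact operators.

\section{Notation and auxiliary results}
\label{sec:notation}

We describe in turn the multiplier, the solution and the reconstruction
method, in the framework of \cite{MNH}. Lebesgue measure is denoted by
$\lambda$, and $\norm{h}^2:=\int_S\abs{h}^2\,d\mu\in[0,\infty]$ for
measurable $h$. The solution and the noise may be real or complex valued.

\subsection{Ill-posedness in terms of the multiplier}

The distribution function and the decreasing rearrangement of $b$ are
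\begin{align*}
  d_b(\tau)&:=\mu(\set{b>\tau}), &&\tau>0,\\
  \bast(t)&:=\inf\set{\tau>0:\ d_b(\tau)\le t}, &&0<t<\mu(S).
\end{align*}
Both are non-increasing. The following requirement is automatic when
$\mu(S)<\infty$.

\begin{ass}\label{ass:b}
The multiplier vanishes at infinity: $d_b(\tau)<\infty$ for all $\tau>0$.
\end{ass}

\begin{de}[statistical effective ill-posedness]
For $\alpha>0$ put
\[
  D(\alpha):=\Bigl(\int_{\set{\bast>\alpha}}\frac{d\lambda}{\bast^2}\Bigr)^{1/2}.
\]
\end{de}

This quantity can be read off from $b$ itself.

\begin{lem}\label{lem:D}
Under Assumption~\ref{ass:b} we have
\[
  D^2(\alpha)=\int_{\set{b>\alpha}}\frac{d\mu}{b^2},\qquad\alpha>0.
\]
\end{lem}

\begin{proof}
If $d_b(\tau)\le t$, then $\bast(t)\le\tau$ by definition. Conversely,
$\bast(t)\le\tau$ gives $d_b(\tau+1/n)\le t$ for all $n$, and hence
$d_b(\tau)\le t$, because the sets $\set{b>\tau+1/n}$ increase to
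$\set{b>\tau}$. Thus $\set{\bast>\tau}$ is the interval $(0,d_b(\tau))$. For
$\tau>\alpha$, the sets $\set{\alpha<\bast\le\tau}$ and
$\set{\alpha<b\le\tau}$ therefore both have measure $d_b(\alpha)-d_b(\tau)$.
Inserting $x^{-2}=\int_x^\infty2\tau^{-3}\,d\tau$ with $x=\bast(t)$ and with
$x=b(s)$, we obtain from Tonelli's theorem
\[
  \int_{\set{\bast>\alpha}}\frac{d\lambda}{\bast^2}
  =\int_\alpha^\infty\bigl(d_b(\alpha)-d_b(\tau)\bigr)\frac{2\,d\tau}{\tau^3}
  =\int_{\set{b>\alpha}}\frac{d\mu}{b^2}.\qedhere
\]
\end{proof}

In particular, $D^2(\alpha)\le d_b(\alpha)/\alpha^2<\infty$.

\subsection{Smoothness of the solution}

An \emph{index function} is a map $\varphi\colon(0,\infty)\to[0,\infty)$
which is continuous, strictly increasing, and tends to zero at zero.

\begin{de}[source condition]\label{de:source}
The solution $f$ satisfies the source condition for the index function
$\varphi$ if $f=\varphi(b)v$ almost everywhere, for some $v$ with
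$\norm{v}\le1$.
\end{de}

\subsection{Regularization schemes}

The reconstruction from the data \eqref{eq:data} is
\[
  \fad(s):=\Pa(b(s))\,g^\delta(s),\qquad s\in S,
\]
where $\Pa$ is taken from a family of the following kind.

\begin{de}[regularization, qualification]\label{de:reg}
Let $\Pa\colon[0,\infty)\to\real$, $\alpha>0$, be Borel functions, with
residuals $\Ra(t):=1-t\Pa(t)$. They form a regularization if, with constants
$C_{-1}>0$ and $C_0\ge1$,
\begin{enumerate}
\item[(I)] $\Ra(t)\to0$ as $\alpha\to0$, for every $t>0$;
\item[(II)] $\abs{\Pa(t)}\le C_{-1}/\alpha$ for all $t\ge0$, $\alpha>0$;
\item[(III)] $\abs{\Ra(t)}\le C_0$ for all $t\ge0$, $\alpha>0$.
\end{enumerate}
The regularization has qualification $\varphi$ if, with a constant
$C_\varphi>0$,
\[
  \abs{\Ra(t)}\varphi(t)\le C_\varphi\varphi(\alpha)
  \qquad\text{for all }t,\alpha>0.
\]
\end{de}

One further property is required in the white noise case only.

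\begin{ass}\label{ass:cut}
$\Pa(t)=0$ whenever $0\le t\le\alpha$.
\end{ass}

\begin{xmpl}[spectral cut-off]
Take $\Pa(t)=1/t$ for $t>\alpha$, and $\Pa(t)=0$ otherwise. Then
Assumption~\ref{ass:cut} holds, every index function is a qualification, and
$C_{-1}=C_0=C_\varphi=1$.
\end{xmpl}

\section{Error analysis}
\label{sec:error}

The two noise models of \cite{MNH} are as follows.

\begin{de}[deterministic noise]
The function $s\mapsto\xi_s$ is measurable, and $\norm{\xi}\le1$.
\end{de}

\begin{de}[white noise]\label{de:white}
The $\xi_s$ are random variables on a probability space
$(\Omega,\mathcal F,P)$, with $\E\xi_s=0$ and $\E\abs{\xi_s}^2=1$ for each
$s\in S$. The map $(s,\omega)\mapsto\xi_s(\omega)$ is understood to be
measurable.
\end{de}

No independence is assumed. Joint measurability is used tacitly in
\cite[eq.~(22)]{MNH}, and Remark~\ref{rem:meas} shows that it cannot simply
be omitted.

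\subsection{The error at a single point}

Let $f=\varphi(b)v$ be as in Definition~\ref{de:source}, and let $(\Pa)$
have qualification $\varphi$. By \eqref{eq:data}, for almost every $s$ and
with $t=b(s)$,
\begin{equation}\label{eq:error}
  f(s)-\fad(s)=\Ra(t)\varphi(t)\,v(s)-\delta\,\Pa(t)\,\xi_s.
\end{equation}
The two coefficients are controlled directly by Definition~\ref{de:reg}:
\begin{equation}\label{eq:two}
  \abs{\Ra(t)}\varphi(t)\le C_\varphi\varphi(\alpha),\qquad
  \abs{\Pa(t)}=\frac{\abs{1-\Ra(t)}}{t}\le\frac{C_0+1}{t}.
\end{equation}

\subsection{The bound for deterministic noise}

\begin{prop}[{\cite[Proposition~3]{MNH}}]\label{prop:det}
Let $f$ satisfy the source condition for $\varphi$, let $(\Pa)$ be a
regularization with qualification $\varphi$, and let the noise be
deterministic. Then
\[
  \norm{f-\fad}\le C_\varphi\varphi(\alpha)+C_{-1}\frac{\delta}{\alpha},
  \qquad\alpha>0.
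\]
If $\aast\varphi(\aast)=\delta$, then
$\norm{f-f^\delta_{\aast}}\le2\max\set{C_\varphi,C_{-1}}\varphi(\aast)$.
\end{prop}

\begin{proof}
By \eqref{eq:error}, \eqref{eq:two} and (II), almost everywhere
\[
  \abs{f-\fad}\le C_\varphi\varphi(\alpha)\abs{v}
  +C_{-1}\frac{\delta}{\alpha}\abs{\xi}.
\]
Take norms. For the second claim use $\delta/\aast=\varphi(\aast)$.
\end{proof}

\subsection{The bound for white noise}

We come to the main result.

\begin{prop}[{\cite[Proposition~4]{MNH}}]\label{prop:white}
Let $f$ satisfy the source condition for $\varphi$, let $(\Pa)$ be a
regularization with qualification $\varphi$, and let
Assumptions~\ref{ass:b} and~\ref{ass:cut} hold. Under white noise,
\begin{equation}\label{eq:main}
  \E\norm{f-\fad}^2\le C_\varphi^2\varphi(\alpha)^2
  +\delta^2(C_0+1)^2D^2(\alpha),\qquad\alpha>0.
\end{equation}
If $\aast$ solves $\varphi(\alpha)=\delta D(\alpha)$, or merely satisfies
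$\delta D(\aast)\le\varphi(\aast)$, then
\begin{equation}\label{eq:rate}
  \Bigl(\E\norm{f-f^\delta_{\aast}}^2\Bigr)^{1/2}
  \le\sqrt2\,\max\set{C_\varphi,C_0+1}\,\varphi(\aast).
\end{equation}
\end{prop}

\begin{proof}
Fix $s$ as in \eqref{eq:error}. For any two numbers $p,q$ we have
$\E\abs{p-q\xi_s}^2=\abs{p}^2+\abs{q}^2$. Hence \eqref{eq:error},
\eqref{eq:two} and Assumption~\ref{ass:cut} give
\[
  \E\abs{f(s)-\fad(s)}^2\le C_\varphi^2\varphi(\alpha)^2\abs{v(s)}^2
  +\delta^2(C_0+1)^2\,\frac{\chi_{\set{b>\alpha}}(s)}{b(s)^2}.
\]
Integrating over $S$, with Tonelli's theorem on the left and with
$\norm{v}\le1$ and Lemma~\ref{lem:D} on the right, we get \eqref{eq:main}.
At $\alpha=\aast$ each summand in \eqref{eq:main} is at most
$\max\set{C_\varphi,C_0+1}^2\varphi(\aast)^2$, which gives \eqref{eq:rate}.
\end{proof}

This completes the proof of the results of \cite{MNH} quoted above. The next
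two remarks concern the statement and are not part of the proof.

\begin{rem}[existence of the parameter]\label{rem:alpha}
The equation $\varphi(\alpha)=\delta D(\alpha)$ may have no solution, since
$D$ can jump. However,
\[
  \aast:=\min\set{\alpha>0:\ \delta D(\alpha)\le\varphi(\alpha)}
\]
exists for every $\delta>0$. Indeed, by Lemma~\ref{lem:D} and monotone
convergence, $D$ is non-increasing and right-continuous. It is positive near
zero and vanishes at $\overline b$. So $\varphi-\delta D$ is strictly
increasing, right-continuous, negative near zero and positive at
$\overline b$. The minimum is therefore attained, and it is the solution of
the equation whenever there is one. Each fixed $\alpha$ belongs to the above
set once $\delta$ is small. Thus $\aast\to0$ as $\delta\to0$, and the bound
\eqref{eq:rate} tends to zero.
\end{rem}

\begin{rem}[measurability]\label{rem:meas}
Without the last sentence of Definition~\ref{de:white} the bound
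\eqref{eq:main} would be false. This follows from a device going back to
Doob \cite{Doob}. Let $S=(0,1)$ and $\mu=\lambda$, fix $K>0$, and let
$\Omega\subset\real^S$ consist of the functions which equal $K$ outside a
countable set. Every non-empty set $E$ in the product $\sigma$-algebra
depends on countably many coordinates, and so it meets $\Omega$. Hence
$P(E\cap\Omega):=\gamma(E)$ is a well defined probability, where $\gamma$ is
the product of standard normal laws. The coordinates $\xi_s$ are standard
normal under $P$, yet every path equals $K$ almost everywhere. For $b(s)=s$,
$f=0$ and spectral cut-off at $\alpha=1/2$, the squared error is
$\delta^2K^2$, and $K$ is arbitrary.
\end{rem}

\section{Examples of operator equations}
\label{sec:examples}

We illustrate Proposition~\ref{prop:white} for the classes of equations
considered in \cite[\S\,4]{MNH}. In each case the noise is assumed to
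satisfy Definition~\ref{de:white} after the passage to the form
\eqref{eq:data}.

\begin{xmpl}[compact operator]
Here $S=\nat$ carries the counting measure, and the $b(j)$ are the
eigenvalues. By Lemma~\ref{lem:D},
$D^2(\alpha)=\sum_{b(j)>\alpha}b(j)^{-2}$. This function jumps at each
eigenvalue, so Remark~\ref{rem:alpha} is relevant.

Both bounds of Proposition~\ref{prop:white} can be attained. Let
$b(j)=2^{-j}$, $j\ge1$, and $\varphi(t)=t$. Let $t\Pa(t)$ equal $0$, $2$ and
$1$ on $(0,\alpha]$, $(\alpha,2\alpha]$ and $(2\alpha,\infty)$,
respectively, with $\Pa(0)=0$. This is a regularization with $C_0=1$ and
$C_{-1}=C_\varphi=2$. For $\alpha=1/4$ and $\delta=1/8$ we have
$D(\alpha)=2$ and $\varphi(\alpha)=\delta D(\alpha)$. If $v$ is the first
unit vector, the only non-zero coordinate of the error is
$-\frac12-\frac12\xi_1$. The mean squared error is $1/2$, and equality holds
in \eqref{eq:main} and in \eqref{eq:rate}.
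\end{xmpl}

\subsection{Deconvolution}

Under the Fourier transform, convolution on $\real$ with the kernel
$\frac12e^{-\abs{u}}$ becomes multiplication by $b(s)=(1+s^2)^{-1}$. Since
$d_b(\alpha)\le2\alpha^{-1/2}$, we have $D(\alpha)\le\sqrt2\,\alpha^{-5/4}$.
For $\varphi(t)=t^\nu$ with $\nu>0$, the choice
$\aast=(\sqrt2\,\delta)^{4/(4\nu+5)}$ satisfies
$\delta D(\aast)\le\varphi(\aast)$. By \eqref{eq:rate}, spectral cut-off has
root mean squared error $O(\delta^{4\nu/(4\nu+5)})$.

\subsection{The backward heat equation}

Recovering the initial temperature on $\real^n$ from the temperature at time
$T>0$ leads to $b(s)=e^{-T\abs{s}^2}$. For $\alpha<1$ the set
$\set{b>\alpha}$ is a ball of radius $(T^{-1}\log(1/\alpha))^{1/2}$, so that
$D(\alpha)\le C\alpha^{-1}\log^{n/4}(1/\alpha)$ with $C=C(n,T)$. Suppose that
$\varphi(t)=\log^{-p}(1/t)$ near zero, with $p>0$. Then $\aast=\sqrt\delta$
satisfies $\delta D(\aast)\le\varphi(\aast)$ for small $\delta$, and spectral
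cut-off has root mean squared error $O(\log^{-p}(1/\delta))$.

\end{document}
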